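# Which minimizer does stochastic coordinate descent select? Modified equations, Bernoulli convolutions and the effect of a varying Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an objective has a hypersurface of minimizers, stochastic coordinate descent selects one at random, and its modified equation predicts an approximately Gaussian outcome. For the simplest quadratic the true law is a Bernoulli convolution, which need not have a density. We show that this obstruction disappears when the Hessian varies along the minimizers. In any dimension, the selected minimizer then has a density for *every* sufficiently small stepsize, and the Gaussian prediction holds in total variation. In the plane we also locate the exact transition from a density to a singular law.

## 1 Introduction

Backward error analysis replaces a stochastic optimization method by a stochastic differential equation (SDE) whose behaviour is easier to read off [14]. Di Giovacchino, Higham and Zygalakis [5] derived such an equation for stochastic coordinate descent. Its noise vanishes with the gradient, which allowed them to prove mean-square convergence for a class of strongly convex objectives.

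The same feature raises a different question when the minimizer is not unique. The iteration comes to rest, even at a fixed stepsize, but it does so at a random point. Does the modified equation describe the law of that point? Weak error estimates cannot decide whether this law has a density, and the algorithm has only $d$ possible moves at each step.

We prove two results.

- Theorem 4.2: if the Hessian varies along a hypersurface of minimizers, the selected point has a density for every small stepsize. After rescaling, its law converges in total variation to the Gaussian given by the modified equation.
- Theorem 4.6: in the plane, an explicit threshold separates the minimizers on which the law has a density from those on which it is singular.

Neither result has an exceptional set of stepsizes. The reason is that the algorithm itself randomizes the contraction rates that govern its final approach.

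Section 2 gives the quadratic example and reviews earlier work. Section 3 compares the algorithm with a self-similar model. The main results are in Section 4, and Section 5 lists what remains open. Two supporting lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 The Algorithm and its Modified Equation

Let $d\ge2$, $k=d-1$ and $\gamma=dh$. Stochastic coordinate descent with stepsize $h$ is
$$x_{n+1}=x_n-\gamma\,\partial_{w_n}F(x_n)\,e_{w_n},$$
where the letters $w_n$ are independent and uniform on $\{1,\dots,d\}$. As $h\to0$ it follows the gradient flow $\dot X=-\nabla F(X)$. The modified equation of [5] is
$$d\tilde X=-\nabla\Big(F+\frac h4\|\nabla F\|^2\Big)dt+\sqrt{h\Sigma}\,dW,\qquad \Sigma=d\operatorname{diag}(\nabla F)^2-\nabla F\nabla F^T. \tag{1}$$

We take $F=\frac12f^2$ with $f$ smooth, and put $M=\{f=0\}$. Up to a constant, this is the local form of any smooth objective near a hypersurface of minimizers with nonzero Hessian. Write
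$$L_i=(\partial_if)^2,\qquad \lambda_i=1-\gamma L_i .$$
On $M$, the $L_i$ are the diagonal entries of the Hessian $\nabla f\nabla f^T$. The *selection law* is the measure
$$A\mapsto\mathbb P\big(x_n\notin M\text{ for all }n,\text{ and }x_n\to x_\infty\in A\big)$$
on $M$. Absolute continuity and singularity refer to surface measure.

### 2.2 Application to a Quadratic Objective

Let $F(p,q)=\frac12(p+q)^2$. The noise in (1) is parallel to $(1,-1)$ and proportional to $p+q$. Hence $p+q$ decays deterministically, and the limit of the SDE is exactly Gaussian.

Each step of the algorithm multiplies $p+q$ by $\lambda=1-2h$. For $0<\lambda<1$ this gives
$$p_\infty-q_\infty=p_0-q_0+\gamma(p_0+q_0)\sum_{n\ge0}\pm\lambda^n$$
with independent fair signs. The law of this series is the Bernoulli convolution. It is singular for $\lambda<1/2$, and also when $1/\lambda\in(1,2)$ is a Pisot number [6]. It has a density for almost every $\lambda>1/2$ [18], indeed outside a set of dimension zero [16], and for certain explicit algebraic $\lambda$ [21]. Whether it has one for all $\lambda$ near $1$ is, to our knowledge, still open.

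### 2.3 Earlier Work

For unequal contraction ratios, Saglietti, Shmerkin and Solomyak [15] proved absolute continuity at almost every supercritical parameter. Nonlinearity is known to force some polynomial Fourier decay for self-conformal measures [1, 2], but such decay does not imply a density. In optimization, fractal *stationary* laws were studied in [3].

Our proofs borrow several ideas:

- freezing coefficients to obtain a density [8, 4];
- the Erdős–Kahane count [7, 11], with Solomyak's version for unequal ratios [19];
- averaged Fourier bounds of Kaufman–Tsujii type [13, 20];
- conditioning on letter counts [9, 15];
- combining Fourier decay with nearly full dimension [16, 17].

The new step is to show that the law of the limit point itself avoids the exceptional parameters that these methods leave behind.

## 3 The Algorithm Near a Hypersurface of Minimizers

Fix $z_\star\in M$ and constants with $0<b<L_i(z_\star)<B$ for all $i$. Let $\gamma<1/B$, and work in a small ball $V$ around $z_\star$. Constants $c,C$ are independent of $\gamma$ and $x_0$, while $C_0$ may depend on $x_0$.

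In $V$, the surface $M$ is a graph over the first $k$ coordinates, which we denote by $\bar z$. The integral curve of $\nabla f$ through $x$ meets $M$ at a point $\zeta(x)$ with $\|\zeta(x)-x\|\le C|f(x)|$. This point is the limit of the gradient flow (compare [12]). Set
$$\pi(x)=\overline{\zeta(x)},\qquad u_i=-\partial_if\;\partial_i\pi\in\mathbb R^k .$$
The map $\pi$ is smooth, and the kernel of $D\pi$ is spanned by $\nabla f$. So the only linear relation among the $u_i$ is $\sum_iu_i=0$.

Write $r_n=f(x_n)$. Changing the sign of $f$ if necessary, assume $r_0>0$. Taylor expansion gives
$$r_{n+1}/r_n=\lambda_{w_n}(x_n)+O(\gamma^2r_n)\in[1-B\gamma,\,1-b\gamma], \tag{2}$$
$$\pi(x_{n+1})-\pi(x_n)=\gamma r_nu_{w_n}(x_n)+O(\gamma^2r_n^2). \tag{3}$$
By (2), the path after time $n$ has length at most $Cr_n$. There is therefore a neighbourhood $U$ of $z_\star$, independent of $\gamma$, from which every run stays in $V$ and converges. We take $x_0\in U\setminus M$ and write $Z=\bar x_\infty$.

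Itô's formula for (1) gives $d\pi(\tilde X)=D\pi\sqrt{h\Sigma}\,dW+O(h)\,dt$. To leading order, the modified equation thus predicts that $Z$ is Gaussian with mean $\pi(x_0)$ and covariance $h\Gamma$, where
$$\Gamma=\int_0^\infty (D\pi\,\Sigma\,D\pi^T)(X(t))\,dt=d\int_0^\infty\Big(f^2\sum_iu_iu_i^T\Big)(X(t))\,dt\succ0. \tag{4}$$

Freezing the coefficients at $z\in M\cap V$ gives the random vector
$$Y_z=\sqrt\gamma\sum_{n\ge0}\Lambda_nu_{w_n}(z),\qquad \Lambda_n=\lambda_{w_0}(z)\cdots\lambda_{w_{n-1}}(z).$$
Its law $\nu_z$ is self-similar, and $\|Y_z\|\le C\gamma^{-1/2}$.

**Lemma 3.1.** *Restart a run at a point $x$ that it has reached. Let $r=f(x)$ and $\|z-x\|=O(r)$. Then*
$$Z=\pi(x)+\sqrt\gamma\,rY_z+\mathcal R,\qquad \|\mathcal R\|\le Cr^2,\qquad \mathbb E\|\mathcal R\|\le C\sqrt\gamma\,r^2 .$$

*Proof.* By (2), $r_{n+1}/r_n=\lambda_{w_n}(z)+O(\gamma r)$, so $|r_n-r\Lambda_n|\le C\gamma r^2n(1-b\gamma)^{n-1}$. Hence
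$$D_n=r_nu_{w_n}(x_n)-r\Lambda_nu_{w_n}(z)$$
satisfies $\|D_n\|\le Cr^2e^{-b\gamma n/2}$. Summing (3) gives $\mathcal R=\gamma\sum D_n+O(\gamma r^2)$, and the first bound follows. Since $\sum_i u_i=0$, the $D_n$ are martingale differences. Their orthogonality gives the second bound. ∎

We use the lemma in the following form. For a Schwartz function $\psi$ write $\psi_R=R^k\psi(R\,\cdot)$. Suppose $R^{-2/3}<r_0$, and let $\tau$ be the first time that $r_n\le R^{-2/3}$. Let an event $E$ and a point $z$ be determined by the run up to time $\tau$, with $\|z-x_\tau\|=O(r_\tau)$ on $E$. Let $\mu_E$ be the law of $Z/\sqrt\gamma$ restricted to $E$. Translation by $y$ changes $\psi_R$ by at most $CR\|y\|$ in $L^1$, so conditioning at time $\tau$ gives
$$\|\mu_E*\psi_R\|_1\le CR^{-1/3}+\mathbb E\big[1_E\,\|\nu_z*\psi_{Rr_\tau}\|_1\big]. \tag{5}$$

Unless stated otherwise, $\psi=\varphi_2-\varphi$, where $\hat\varphi$ is smooth, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. Cauchy–Schwarz within distance $1$ of the support of $\nu_z$, and the decay of $\psi$ elsewhere, give
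$$\|\nu_z*\psi_S\|_1\le C\gamma^{-k/4}\Big(\int_{S\le\|\xi\|\le4S}|\hat\nu_z(\xi)|^2d\xi\Big)^{1/2}+\frac CS . \tag{6}$$

## 4 The Law of the Selected Minimizer

### 4.1 Small Stepsizes

**Assumption 4.1.** All $L_i(z_\star)$ are positive. For some $i$, the restriction $L_i|_M$ has a nonzero derivative of some positive order at $z_\star$.

For analytic $f$, the second condition fails only if the Hessian is constant on $M$ near $z_\star$. The assumption holds at every minimizer when $f$ is the product of the coordinates minus one. It also holds at the origin for $f=(p+q)(1+\epsilon p)$, however small $\epsilon\neq0$ is.

**Theorem 4.2.** *Under Assumption 4.1 there are a neighbourhood $U$ of $z_\star$ and $h_0>0$ such that, for every $x_0\in U\setminus M$:*

1. *for every $0<h\le h_0$, all runs converge and the selection law is absolutely continuous;*
2. *as $h\to0$, the law of $(Z-\pi(x_0))/\sqrt h$ converges in total variation to $\mathcal N(0,\Gamma)$.*

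Throughout this subsection $\gamma$ is small, independently of $x_0$. We first bound $\hat\nu_z$.

Let $\langle s\rangle$ be the distance from $s$ to $\mathbb Z$. Let $N_m\in\mathbb N^d$ count the letters among the first $3m$ steps. Put $\lambda^N=\prod_{i=1}^d\lambda_i^{N_i}$ and $\lambda_0=1$. For a constant $\kappa>0$, define
$$\mathcal W(t)=\exp\Big(-\kappa\sum_{m\ge0}\sum_{l=0}^d\langle t\lambda_l\lambda^{N_m}\rangle^2\Big).$$
This function depends on $\lambda$ and on the path $(N_m)$. Finally, set
$$t_i(\xi)=\frac{\gamma^{3/2}}{2\pi}\,\xi\cdot(L_du_i-L_iu_d),\qquad 1\le i\le k .$$
The vectors $u_i/L_i$ are affinely independent, because their only linear relation has positive coefficients. Thus $\xi\mapsto\gamma^{-3/2}t(\xi)$ and its inverse are uniformly bounded.

**Lemma 4.3.** *For a suitable $\kappa=\kappa(d)$, we have $|\hat\nu_z(\xi)|^2\le\mathbb E\prod_{i=1}^k\mathcal W(t_i(\xi))^2$.*

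*Proof.* Group the words of length three by their count vector $\Delta$, which has probability $p_\Delta$. Self-similarity gives
$$\hat\nu_z(\xi)=\sum_\Delta c_\Delta\,\hat\nu_z(\lambda^\Delta\xi),$$
where $c_\Delta$ is $d^{-3}$ times a sum of phases, one for each word in the group. In particular $|c_\Delta|\le p_\Delta$.

The words $(i,d,l)$ and $(d,i,l)$ are in the same group, and their phases differ by $2\pi t_i$. For $(l,i,d)$ and $(l,d,i)$ the difference is $2\pi\lambda_lt_i$. Since $|1+e^{2\pi\mathrm is}|\le2-c\langle s\rangle^2$, using the best of these pairs gives
$$\sum_\Delta|c_\Delta|\le\exp\Big(-2\kappa\sum_{i=1}^k\sum_{l=0}^d\langle\lambda_lt_i\rangle^2\Big).$$
By Cauchy–Schwarz,
$$|\hat\nu_z(\xi)|^2\le\Big(\sum_\Delta|c_\Delta|\Big)\sum_\Delta p_\Delta|\hat\nu_z(\lambda^\Delta\xi)|^2 .$$
Iterate this inequality and use $|\hat\nu_z|\le1$. ∎

The next lemma is deterministic and is proved in Appendix A. Put $Q=[1-B\gamma,1-b\gamma]^d$ and $\sigma=\gamma^{1/32}$.

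**Lemma 4.4.** *Fix $s>0$. For small $\gamma$ and every path $(N_m)$, the following hold.*

*(a) For all $\lambda\in Q$ and $T\ge1$, we have $\int_{-T}^T\mathcal W\le CT^{\varepsilon}$, where $\varepsilon=Ce^{-c/\gamma}$.*

*(b) Let $\log T\ge\frac14\gamma^{-1/16}$. Let $\mathcal B_T$ be the set of $\lambda\in Q$ such that $\mathcal W(t)>T^{-\sigma}$ for some $T\le|t|\le T^2$. Then $\mathcal B_T$ is covered by at most $T^s$ cubes of side $C/T$.*

The gain $\sigma$ in (b) is small, but it is much larger than the loss $\varepsilon$ in (a). Lemmas 4.3 and 4.4(a) give, for every $z$ and $S\ge1$,
$$\int_{\|\xi\|\le S}|\hat\nu_z|^2\le C\gamma^{-3k/2}S^{k\varepsilon}. \tag{7}$$

*Proof of Theorem 4.2.* Let $\mu$ be the law of $Z/\sqrt\gamma$. We apply (5) with $E$ the whole space and $z=\zeta(x_\tau)$. Note that $S=Rr_\tau$ lies in $[R^{1/3}/2,R^{1/3}]$.

**Step 1: the selected Hessian is not concentrated.** Let $Z'$ come from an independent run, and put $\mathcal C(\delta)=\mathbb P(\|Z-Z'\|\le\delta)$. For $\delta<\delta_0=\min(r_0^2,1/e)$, stop each run when its residual first falls to $\sqrt\delta$ or below. Call the resulting points $x,x'$ and the residuals $r,r'\in[\sqrt\delta/2,\sqrt\delta]$.

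Condition on both pasts. By Lemma 3.1 and Esseen's concentration inequality, the probability that $\|Z-Z'\|\le\delta$ is at most
$$C\delta^k\int_{\|\xi\|\le1/\delta}|\hat\nu_{\zeta(x)}(\sqrt\gamma r\xi)|\,|\hat\nu_{\zeta(x')}(\sqrt\gamma r'\xi)|\,d\xi\le C\gamma^{-2k}\delta^{k(1-\varepsilon)/2}.$$
Here we used Cauchy–Schwarz and (7). This conditional probability is zero unless $\|\pi(x)-\pi(x')\|\le C\sqrt\delta$, and in that case $\|Z-Z'\|=O(\sqrt\delta)$ surely. So, with $C\ge1$,
$$\mathcal C(\delta)\le C\gamma^{-2k}\delta^{k(1-\varepsilon)/2}\,\mathcal C(C\sqrt\delta).$$
After at most $1+\log_2\log(1/\delta)$ iterations the argument reaches $\delta_0$. Therefore
$$\mathcal C(\delta)\le C_0\,(C\gamma^{-2k})^{1+\log_2\log(1/\delta)}\,\delta^{k(1-\varepsilon)}. \tag{8}$$

Let $g(\bar z)=L_i(z)$, with $i$ as in Assumption 4.1. After shrinking $V$, a directional derivative of $g$ of some order $1/\alpha$ is bounded away from zero. The one-dimensional sublevel estimate, applied on parallel lines, shows that $\{|g-v|\le\delta\}$ has volume at most $C\delta^\alpha$ for every $v$.

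For an interval $J$ of length $\delta$, the set $g^{-1}(J)$ therefore meets at most $C\delta^{\alpha-k}$ grid cubes of diameter $\delta$. Cauchy–Schwarz gives $\mathbb P(g(Z)\in J)^2\le C\delta^{\alpha-k}\mathcal C(\delta)$. If $\log(1/\delta)\ge\frac18\gamma^{-1/16}$, the middle factor in (8) is at most $\exp(C(\log\log(1/\delta))^2)$. In this range, for small $\gamma$,
$$\mathbb P(g(Z)\in J)\le C_0\,\delta^{\alpha/4}. \tag{9}$$

**Step 2: high frequencies.** Suppose $\log R\ge\gamma^{-1/16}$, and put $T=R^{1/4}$. Apply Lemma 4.4(b) with $s=\alpha/16$ to a fixed path $(N_m)$. This path belongs to the frozen model and is independent of the run that produces $z$.

If $\lambda(z)\in\mathcal B_T$, then $L_i(z)$ lies in one of $T^s$ intervals of length $C/(\gamma T)$. Since $\|z-x_\infty\|\le CR^{-2/3}$, the value $g(Z)$ lies in one of $T^s$ intervals of length $T^{-1/2}$. By (9),
$$\mathbb P(\lambda(z)\in\mathcal B_T)\le C_0T^{-\alpha/16}.$$

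For $S\le\|\xi\|\le4S$ we have $T\le\max_i|t_i|\le T^2$. Hence
$$\prod_i\mathcal W(t_i)^2\le\big(T^{-\sigma}+1_{\mathcal B_T}(\lambda(z))\big)\prod_i\mathcal W(t_i).$$
Integrate using Lemma 4.4(a), then average over the path and over the run. By Lemma 4.3,
$$\mathbb E\int_{S\le\|\xi\|\le4S}|\hat\nu_z|^2\le C_0\gamma^{-3k/2}T^{2k\varepsilon}\big(T^{-\sigma}+T^{-\alpha/16}\big).$$
Now $\varepsilon=o(\sigma)$, and $T^\sigma\ge\exp(\gamma^{-1/32}/4)$ dominates every fixed power of $1/\gamma$. So (5) and (6) yield
$$\|\mu*\psi_R\|_1\le C_0R^{-\sigma/16}. \tag{10}$$
The expansion $\mu=\mu*\varphi+\sum_{j\ge0}\mu*\psi_{2^j}$ thus converges in $L^1$. This proves part 1.

**Step 3: the remaining frequencies.** We claim that, for all $z$ and $S\ge1$,
$$\|\nu_z*\psi_S\|_1\le C(S^{-1}+\gamma^{1/8}). \tag{11}$$
We have $\operatorname{Var}\Lambda_n\le Cn\gamma^2e^{-2b\gamma n}$. By orthogonality, replacing each $\Lambda_n$ by its mean changes $Y_z$ by $O(\sqrt\gamma)$ in $L^2$. The result is a sum of independent centred vectors. Its covariance is uniformly positive definite, and the third absolute moments of its terms sum to $O(\sqrt\gamma)$.

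Lindeberg's replacement argument, applied to $y\mapsto\psi_S(\cdot-y)\in L^1$, now gives
$$\|\nu_z*\psi_S\|_1\le C(S^{-1}+S^3\sqrt\gamma).$$
The term $S^{-1}$ bounds the Gaussian contribution, since $\int\psi=0$. This proves (11) for $S\le S_0=\gamma^{-1/8}$. For larger $S$, condition on the letters up to the first $n$ with $\Lambda_nS\le S_0$. Self-similarity then bounds $\|\nu_z*\psi_S\|_1$ by its supremum over $[S_0/2,S_0]$, which proves the claim.

Use (5) and (11) at the $O(\gamma^{-1/16})$ dyadic frequencies with $\log R<\gamma^{-1/16}$, and (10) at the others. For all large $j_0$ we obtain
$$\|\mu-\mu*\varphi_{2^{j_0}}\|_1\le C2^{-j_0/3}+C\gamma^{1/16}+C_0\sigma^{-1}e^{-\gamma^{-1/32}/16}. \tag{12}$$

**Step 4: the limit.** By (3), $(Z-\pi(x_0))/\sqrt h$ is a martingale sum with increments $O(\sqrt h)$, plus a remainder $O(\sqrt h)$. Its predictable covariance is
$$hd\sum_n\Big(f^2\sum_iu_iu_i^T\Big)(x_n).$$
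This tends to (4) in probability, because $x_{\lfloor t/h\rfloor}\to X(t)$ in probability and (2) controls the tail. The martingale central limit theorem gives weak convergence to $\mathcal N(0,\Gamma)$.

Weak convergence becomes $L^1$ convergence after convolution with a fixed Schwartz function. The bound (12) is unaffected by centring $\mu$, and $\gamma/h=d$ is fixed. Letting $h\to0$ and then $j_0\to\infty$ proves part 2. ∎

By the Markov property, part 1 extends to any starting point in $\mathbb R^d$: for $h\le h_0$, the selection law is absolutely continuous on $M\cap U$.

### 4.2 Larger Stepsizes and a Sharp Threshold

Some restriction on the stepsize is necessary.

**Proposition 4.5.** *For any $h$ and $x_0$, the selection law is singular on the set of $z\in M$ where $\prod_{i=1}^d|\lambda_i(z)|<d^{-d/(d-1)}$.*

*Proof.* If $x_n\to z$, then $r_{n+1}=r_n(\lambda_{w_n}(z)+o(1))$. Almost surely each letter has frequency $1/d$. So if $z$ is in the stated set, there is a rational $c>(\log d)/(d-1)$ with $\|x_n-z\|\le e^{-cn}$ for all large $n$. Since $x_n$ takes at most $d^n$ values, the points $z$ with this property form a set of Hausdorff dimension at most $(\log d)/c<d-1$. Take the union over $c$. ∎

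In the plane the bound is $1/4$, and it is sharp.

**Theorem 4.6.** *Let $d=2$, let $f$ be real analytic, and fix any $h>0$ and $x_0$. Let $I\subset M$ be an open arc on which $0<\lambda_1,\lambda_2<1$. Suppose that $\lambda_1+\lambda_2<1$ at some point of $I$. Then the selection law is absolutely continuous on $I\cap\{\lambda_1\lambda_2>1/4\}$ and singular on $I\cap\{\lambda_1\lambda_2<1/4\}$.*

By the Markov property and a countable covering, it suffices to work in the setting of Section 3, with the closure of $M\cap V$ inside $I\cap\{\lambda_1\lambda_2>1/4\}$. Constants may now depend on $\gamma$. The following lemma is proved in Appendix B.

**Lemma 4.7.** *For every $z\in M\cap V$ outside a set of Hausdorff dimension zero, there is an integer $K$ such that*
$$\|\nu_z-\nu_z(\cdot-y)\|_1\le K|y|^{1/K}\quad\text{for all }y. \tag{13}$$

*Proof of Theorem 4.6.* Singularity follows from Proposition 4.5.

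We first show that $Z$ avoids sets of dimension zero. The maps $y\mapsto\lambda_iy+\sqrt\gamma u_i$ have distinct fixed points, since $u_1=-u_2\ne0$. For some $n$, their $n$th iterates therefore send the support of $\nu_z$ to separated sets, uniformly in $z$. A short interval misses one of these sets. Hence the largest mass $m(\delta)$ of an interval of length $\delta$ satisfies $m(\delta)\le(1-2^{-n})m(C\delta)$ for small $\delta$. It follows that $m(\delta)\le C\delta^\beta$ for some $\beta>0$.

Stopping at residual $\sqrt\delta$ as in Step 1 above, the corresponding quantity for $Z$ satisfies
$$m_Z(\delta)\le C\delta^{\beta/2}m_Z(C\sqrt\delta).$$
Iteration gives $m_Z(\delta)\le C_0\delta^{\beta/2}$. Thus, by Lemma 4.7, $x_\infty$ almost surely belongs to one of the sets $G_K$ on which (13) holds.

Fix $K$. For $j\ge j_0$ with $j_0$ large, let $\tau_j$ be the stopping time in (5) for $R=2^j$. Define
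$$E_j=\{\operatorname{dist}(x_{\tau_i},G_K)\le Cr_{\tau_i}\text{ for }j_0\le i\le j\}.$$
These events decrease, and for large $C$ they all contain $E_\infty=\{x_\infty\in G_K\}$.

Let $\chi$ be a smooth, compactly supported probability density. Apply (5) with $\psi=\chi_2-\chi$, freezing at a nearest point of $G_K$. By (13),
$$\|\mu_{E_j}*\psi_{2^j}\|_1\le C2^{-j/(3K)}.$$
Positivity of $\chi$ gives
$$\mu_{E_{j+1}}*\chi_{2^{j+1}}\le\mu_{E_j}*\chi_{2^{j+1}}\le\mu_{E_j}*\chi_{2^j}+|\mu_{E_j}*\psi_{2^j}|.$$
Summing, all the functions $\mu_{E_\infty}*\chi_{2^j}$ lie below a single integrable function. Their weak limit $\mu_{E_\infty}$ is therefore absolutely continuous. Take the union over $K$. ∎

**Remark 4.8.** Let $F=\frac12(pq-1)^2$ and $h<1/4$. On $M$ we have $\lambda_1\lambda_2=1-2h\|z\|^2+4h^2$, and $\|z\|^2$ is the nonzero Hessian eigenvalue. Theorem 4.6 applies to each arc $2h<p^2<1/(2h)$, because $\lambda_1+\lambda_2\to1-4h^2$ at its ends. On these arcs the selection law has a density on the flatter minimizers,
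$$\|z\|^2<\frac3{8h}+2h,$$
and is singular on the sharper ones. This holds for every such $h$ and every starting point.

## 5 Discussion

For this question the quadratic test problem is the hard case. Its contraction rate is a single number, whose arithmetic matters. Once the Hessian varies, the rate depends on the selected minimizer and is spread out enough to miss the exceptional values.

Several questions remain. Theorem 4.2 compares the algorithm with the leading-order Gaussian from (1), and gives no rate of convergence. We have not shown that Proposition 4.5 is sharp for $d\ge3$. For minimizer sets of higher codimension, the residual is multiplied by noncommuting matrices, so the exchange of letters in Lemma 4.3 needs a replacement.

## Appendix A. Proof of Lemma 4.4

Fix a rule for rounding to the nearest integer.

**(a)** Let $K=\lceil1/\gamma\rceil$. Keep only the terms with $l=0$ in $\mathcal W$, and split the indices $m$ into classes modulo $K$. By Hölder's inequality it suffices to bound
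$$\int_{-T}^T\exp\Big(-\kappa K\sum_j\langle tv_j\rangle^2\Big)dt,\qquad v_j=\lambda^{N_{m_0+jK}},\quad 0\le m_0<K.$$
Here $v_0\ge c$ and $e^{3b}\le v_j/v_{j+1}\le C$. The first index $J$ with $Tv_J\le1$ satisfies $J\le1+C\log T$.

Let $n_j$ be the rounding of $tv_j$. Then $n_J$ takes at most three values, and
$$|n_j-(v_j/v_{j+1})n_{j+1}|\le\langle tv_j\rangle+C\langle tv_{j+1}\rangle .$$
Given $n_{j+1}$, there are thus at most $C$ choices of $n_j$. Call $j$ *exceptional* if $n_j$ is not the rounding of $(v_j/v_{j+1})n_{j+1}$. This forces $\langle tv_j\rangle^2+\langle tv_{j+1}\rangle^2\ge c$.

If there are $a$ exceptional indices, the integrand is at most $e^{-cKa}$. Moreover $n_0$ confines $t$ to an interval of bounded length. Summing over the sequences $(n_j)$ bounds the integral by $C(1+Ce^{-cK})^J\le CT^\varepsilon$.

**(b)** Take $\lambda\in\mathcal B_T$, with a corresponding $t>0$. Set
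$$X_m=(t\lambda_l\lambda^{N_m})_{l=0}^d .$$
Let $n_m$ be its rounding and $\epsilon_m=\|X_m-n_m\|_\infty$. Let $J\le C\gamma^{-1}\log T$ be the last index with $t\lambda^{N_J}\ge10$. The vector $n_J$ takes boundedly many values.

With $\Delta=N_{m+1}-N_m$ we have
$$X_m=G_m(X_{m+1}),\qquad G_m(y)=y\prod_{l=1}^d(y_0/y_l)^{\Delta_l}.$$
The map $G_m$ depends only on the path. It is homogeneous of degree one, so it is $C$-Lipschitz on the convex cone of positive vectors whose entries have ratios at most $3$. This cone contains $X_m$ and $n_m$ for $m\le J$. Hence
$$\|n_m-G_m(n_{m+1})\|_\infty\le\epsilon_m+C\epsilon_{m+1}.$$

Again there are at most $C$ choices at each step. Call $m$ exceptional if $n_m$ is not the rounding of $G_m(n_{m+1})$. This forces $\epsilon_m^2+\epsilon_{m+1}^2\ge c$. Since $\mathcal W(t)>T^{-\sigma}$, there are at most $a=C\sigma\log T$ exceptional indices.

Giving each exceptional choice the weight $\gamma^2$, we see that for fixed $J$ there are at most $C\gamma^{-2a}(1+C\gamma^2)^J$ sequences. Summing over $J$ gives at most
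$$C\gamma^{-1}(\log T)\,T^{C\gamma+C\sigma\log(1/\gamma)}\le T^s$$
sequences, for small $\gamma$. Finally, $\lambda_l=X_{0,l}/X_{0,0}$, so $n_0$ determines $\lambda$ to within $C/T$. ∎

## Appendix B. Proof of Lemma 4.7

We use two published results.

**(H)** [10, Theorem 1.8]. Let two maps $y\mapsto\lambda_iy+v_i$, with $0<\lambda_i<1$, depend analytically on a parameter in a compact interval. Suppose that no two distinct infinite words code the same point for all parameter values. Then, for each parameter outside a set of Hausdorff dimension zero, there is $c>0$ with the following property. For infinitely many $n$, distinct words of length $n$ with equal letter counts have translation parts at least $c^n$ apart.

**(SSS)** [15, Theorems 1.2 and 1.3]. Take finitely many finite families of similarities of $\mathbb R$. Each family has a common ratio in $(0,1)$ and a probability vector. Draw an i.i.d. sequence $\omega$ of families, and then one map from each. Let $\eta_\omega$ be the law, given $\omega$, of the coded point. Suppose that for some $c>0$ and infinitely many $n$, distinct choices of the first $n$ maps always have translation parts at least $c^n$ apart. Then almost surely $\eta_\omega$ is exact dimensional, with dimension
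$$\min\Big\{1,\ \frac{\text{mean entropy of a family}}{\text{mean of }\log(1/\text{ratio})}\Big\}.$$

Cut the letter sequence into alternating short and long blocks, of lengths $\ell$ and $\ell^2$. Let $\omega$ record the letter counts of all blocks. Given $\omega$, the short and long blocks contribute independently to $Y_z$. Writing $\eta'_\omega$ and $\eta_\omega$ for the respective laws, we have $\nu_z=\mathbb E[\eta'_\omega*\eta_\omega]$.

**The long blocks.** At a point where $\lambda_1+\lambda_2<1$, the two maps send the interval between their fixed points to disjoint subintervals. Distinct infinite words then code distinct points, so (H) applies on compact subarcs of $I$ containing that point.

Fix $z$ outside the resulting exceptional set. The minimal separation is nonincreasing in $n$, so it is also exponential along infinitely many multiples of $\ell+\ell^2$. The quotient in (SSS) is at least
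$$\frac{\ell^2\log2-\log(\ell^2+1)}{\frac12(\ell+\ell^2)\log\big(1/(\lambda_1\lambda_2)\big)},$$
which exceeds $1$ for large $\ell$, uniformly on $M\cap V$. Thus $\eta_\omega$ has dimension one.

We make this quantitative by the argument of [17]. For $0<\theta<1$ put
$$A(\delta)=\mathbb E\sum_J\eta_\omega(J)^{1+\theta},$$
where $J$ runs over grid intervals of length $\delta$. Such sums change by at most a factor $C^\theta$ between two partitions whose cells each meet at most $C$ cells of the other.

Stop at the first pair of blocks after which the total contraction is at most $\delta$. This writes $\eta_\omega$ as the convolution of a finite measure with an independent copy of $\eta_\omega$, scaled by a factor comparable to $\delta$. Split the finite measure along the $\delta$-grid. The convolved pieces have bounded overlap, and convexity on each piece gives
$$A(\delta\delta')\le C^\theta A(\delta)A(\delta'),$$
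with $C$ independent of $\theta$.

As $\theta\to0$, the quantity $-\theta^{-1}\log A(\delta)$ tends to the mean entropy at scale $\delta$. Since the dimension is one, this entropy is $(1-o(1))\log(1/\delta)$. Given $\beta>0$, we may therefore choose $\delta_1$ and then $\theta$ so that $C^\theta A(\delta_1)\le\delta_1^{\theta(1-\beta/2)}$. Iteration gives $A(\delta)\le C\delta^{\theta(1-\beta/2)}$ for all $\delta<1$.

Take $\delta=1/S$, and remove from $\eta_\omega$ the grid intervals of mass greater than $S^{-1+\beta}$. The expected mass removed is at most $CS^{-\theta\beta/2}$. The remaining measure $\eta_\omega^\circ$ satisfies
$$\|\eta_\omega^\circ*\psi_S\|_2\le CS^{\beta/2}. \tag{14}$$

**The short blocks.** Let $N_m$ now count the letters before the $m$th short block. Call that block *usable* if it contains each letter at least twice. A usable block admits all the exchanges in Lemma 4.3. It therefore contributes to $|\hat\eta'_\omega(\xi)|$ a factor of at most
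$$\exp\Big(-\kappa_\ell\sum_{l=0}^2\langle t\lambda_l\lambda^{N_m}\rangle^2\Big),\qquad t=t_1(\xi).$$

Repeat the count of Appendix A(b) for $T\le|t|\le T^2$, replacing $10$ and $3$ by large constants that depend on $\gamma$. There are at most $J_*=C\ell^{-2}\log T$ steps. The maps $G_m$ are $C^{\ell^2}$-Lipschitz, so each step has at most $C^{\ell^2}$ choices after enlarging $C$. An exceptional step either involves an unusable block or forces a factor of at most $1-c_\ell$.

A block is unusable with probability $2(\ell+1)2^{-\ell}$. For large $\ell$, except on an event of probability $T^{-c}$, at most $J_*/\ell$ of the relevant blocks are unusable. Off that event, and for a small $\sigma_\ell>0$, the inequality $|\hat\eta'_\omega(\xi)|>T^{-\sigma_\ell}$ allows at most $3J_*/\ell$ exceptional steps. For large $T$, the vectors $\lambda$ for which this inequality can occur are therefore covered by
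$$C_\ell\,J_*\,2^{J_*}C^{3\ell J_*}\le T^{s},\qquad s=C/\ell,$$
grid squares of side $1/T$.

These squares depend on $\omega$, but at most $T^{2s}$ squares are used with probability at least $T^{-s}$. The vectors lying in such a square for infinitely many dyadic $T$ form a set of dimension at most $2s$. The analytic curve $z\mapsto\lambda(z)$ is nonconstant, since $\lambda_1+\lambda_2<1$ implies $\lambda_1\lambda_2<1/4$. So the corresponding set of points $z$ also has dimension at most $2s$.

For any other $z$ and large $S$, take a dyadic $T$ comparable to $S^{2/3}$. With probability at least $1-CS^{-c}$,
$$\sup_{S\le|\xi|\le4S}|\hat\eta'_\omega(\xi)|\le CS^{-2\sigma_\ell/3}. \tag{15}$$

**Conclusion.** Choose $\beta=\sigma_\ell$. By Plancherel, (14) and (15) give
$$\|\eta'_\omega*\eta^\circ_\omega*\psi_S\|_2\le CS^{-\sigma_\ell/6}.$$
Pass to $L^1$ as in (6), average over $\omega$, and add the removed mass and the probability that (15) fails. We obtain $\|\nu_z*\psi_S\|_1\le CS^{-c}$, with $C$ and $c\in(0,1)$ depending on $z$.

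By Bernstein's inequality, translation by $y$ changes $\nu_z*\psi_S$ by at most $CS^{-c}\min(1,S|y|)$ in $L^1$. Summing over dyadic $S$ gives (13). The set where (13) fails for every $K$ thus has dimension at most $2C/\ell$ for all large $\ell$, and hence dimension zero. ∎

## References

1. A. Algom, F. Rodriguez Hertz, Z. Wang. Polynomial Fourier decay and a cocycle version of Dolgopyat's method for self conformal measures. Preprint, 2023.
2. S. Baker, T. Sahlsten. Spectral gaps and Fourier dimension for self-conformal measures with overlaps. Preprint, 2023.
3. A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881.
4. A. Debussche, M. Romito. Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. *Probab. Theory Related Fields* 158, 2014.
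5. S. Di Giovacchino, D. J. Higham, K. C. Zygalakis. Backward error analysis and the qualitative behaviour of stochastic optimization algorithms: Application to stochastic coordinate descent. arXiv:2309.02082.
6. P. Erdős. On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61, 1939.
7. P. Erdős. On the smoothness properties of a family of Bernoulli convolutions. *Amer. J. Math.* 62, 1940.
8. N. Fournier, J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 2010.
9. D. Galicer, S. Saglietti, P. Shmerkin, A. Yavicoli. $L^q$ dimensions and projections of random measures. *Nonlinearity* 29, 2016.
10. M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180, 2014.
11. J.-P. Kahane. Sur la distribution de certaines séries aléatoires. *Bull. Soc. Math. France, Mém.* 25, 1971.
12. G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.
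13. R. Kaufman. On Bernoulli convolutions. *Contemp. Math.* 26, 1984.
14. Q. Li, C. Tai, W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *J. Mach. Learn. Res.* 20, 2019.
15. S. Saglietti, P. Shmerkin, B. Solomyak. Absolute continuity of non-homogeneous self-similar measures. *Adv. Math.* 335, 2018.
16. P. Shmerkin. On the exceptional set for absolute continuity of Bernoulli convolutions. *Geom. Funct. Anal.* 24, 2014.
17. P. Shmerkin, B. Solomyak. Absolute continuity of self-similar measures, their projections and convolutions. *Trans. Amer. Math. Soc.* 368, 2016.
18. B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142, 1995.
19. B. Solomyak. Fourier decay for self-similar measures. *Proc. Amer. Math. Soc.* 149, 2021.
20. M. Tsujii. On the Fourier transforms of self-similar measures. *Dyn. Syst.* 30, 2015.
21. P. P. Varjú. Absolute continuity of Bernoulli convolutions for algebraic parameters. *J. Amer. Math. Soc.* 32, 2019.
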